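\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\Ex}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\V}{\mathcal V}

\begin{document}

\title{A Wide Actor Relaxes the Exploration-HJB Equation of Constrained-Input Systems to a Convex Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model-free synchronous reinforcement learning fits a critic and a separate actor to an integral form of the Hamilton-Jacobi-Bellman (HJB) equation. This paper asks what problem is being solved when the actor becomes wide and the reinforcement interval stays fixed. We study the mean-square error for input-affine systems with saturated inputs, on a fixed data stream that is bounded, stationary, ergodic and fully exciting. After the actor is optimized out, the error is a convex function of the critic, and it vanishes exactly on the subsolutions of the HJB equation. The actor hides the residual by chattering, so even the zero critic passes the test. The same mechanism removes bad local minima. With a piecewise-constant actor, the averaged gradient law converges from almost all initial weights to a point whose error tends to zero with the cell size. Finally, suppose that the optimal value function is smooth and the optimal trajectories stay in the explored region. Then a small constant drift in the critic law brings the limiting critic and policy close to the optimal ones in mean, up to an approximation error of the critic network.
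\end{abstract}

\section{Introduction}

Adaptive dynamic programming designs controllers by fitting neural networks (NNs) to the Hamilton-Jacobi-Bellman (HJB) equation. Actuator limits are commonly handled by the non-quadratic cost of \cite{Lyshevski1998,AbuKhalaf2005}. Integrating the equation over a reinforcement interval removes the drift dynamics from it \cite{Vrabie2009,Modares2014}. A recorded exploration signal and an independent actor NN remove the input dynamics as well \cite{Lee2015}. Guo and Zhao \cite{Guo2021} tune both NNs at once by gradient descent on the resulting exploration-HJB error, with no initial admissible policy, and Zhao and Guo \cite{Zhao2021} extend this scheme to constrained inputs. Their guarantees are boundedness statements for sufficiently many neurons. Large networks are justified there by the fact that the error of the \emph{ideal} weights tends to zero. This leaves open which other weights acquire a small error, and where gradient descent can stop.

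The minimization of Bellman residuals goes back to \cite{Baird1995}. For finite discounted problems, Lee and Yang \cite{LeeYang2026} show that the tabular residual has a single stationary point, and they obtain stationarity under linear function approximation. Gie{\ss}ler \emph{et al.} \cite{Giessler2025} study a Bellman-error flow on the stabilizing gains of the linear quadratic regulator. Cohen \emph{et al.} \cite{Cohen2025} identify the fixed points of an infinitely wide model-based actor-critic for stochastic exit problems. It is also known that a small residual can mislead. The known causes include nonsmooth almost-everywhere solutions \cite{Munos1999}, cancellation and missing data \cite{Fujimoto2022}, and exact non-stabilizing solutions, against which You \emph{et al.} \cite{You2025} propose positive definite critics. The effect found below occurs with complete data and with a smooth positive definite critic that does not solve the HJB equation.

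In this paper we determine the wide-actor limit of the exploration-HJB error for a fixed bounded, stationary, ergodic and fully exciting data stream. The limit is convex in the critic, and its zeros are the subsolutions of the HJB equation (Theorem \ref{thm1}). For piecewise-constant actors we bound the error at \emph{every} second-order stationary point, with no bound on the weights and no dependence on the critic NN (Theorem \ref{thm2}). When the optimal value function is smooth and the explored region is invariant under the optimal policy, one constant term in the tuning law then yields approximately optimal limits from almost all initial weights (Theorem \ref{thm3}). To our knowledge, neither the relaxation nor a global bound on the local minima of this error was known. The results concern the averaged tuning law. They do not cover on-line feedback from the weights to the data, or closed-loop stability under the learned policy.

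Several ideas are borrowed. Convexification by chattering is due to Young \cite{Young1969}. Arguments that pass from local to global optimality in overparameterized models appear in \cite{Burer2005,Haeffele2017}. Selecting the value function as the largest subsolution is classical \cite{Willems1971,Vinter1993}, and underlies approximate linear programming and convex Q-learning \cite{deFarias2003,Mehta2020,Lu2022}. Those methods impose the Bellman inequality by design. Here it emerges from a least-squares fit of the equality.

Section \ref{sec2} introduces the control problem and the error. Section \ref{sec3} gives the assumptions and the three theorems, which are proved in Sections \ref{sec4}--\ref{sec6}. Section \ref{sec7} works out a linear and a nonlinear example.

\section{Problem Formulation}
\label{sec2}

The plant is
\begin{equation}
\label{system}
\dot x=f(x)+g(x)a,\qquad x\in\mathbb R^n,\quad a\in\B=[-\lambda,\lambda]^m,
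\end{equation}
where $f$ and $g$ are locally Lipschitz and $f(0)=0$. We write $a$ for the applied input and reserve $u$ for policies. The cost is $\int_0^\infty(Q(x)+U(a))\dd t$, where $Q$ is continuous and positive definite, $R={\rm diag}(r_1,\dots,r_m)\succ0$, and
\[
U(a)=2\lambda\sum_{i}r_i\int_0^{a_i}\tanh^{-1}(s/\lambda)\dd s .
\]
The function $U$ is continuous on $\B$, with maximum $\overline U=2\lambda^2\ln2\sum_ir_i$.

To each $v\in\mathbb R^m$ we associate $u=\lambda\tanh(v/\lambda)$ and
\[
\Phi(v)=2\lambda^2\sum_ir_i\ln\cosh(v_i/\lambda),\qquad D(a,v)=U(a)+\Phi(v)-2v^\top Ra .
\]
Direct computation gives $\nabla\Phi(v)=2Ru$, $\nabla U(u)=2Rv$ and $U(u)+\Phi(v)=2v^\top Ru$. Thus $D(a,v)=U(a)-U(u)-\nabla U(u)^\top(a-u)$. Since $\nabla^2U\succeq2R$,
\begin{equation}
\label{bregman}
D(a,v)\ge\|a-u\|_R^2:=(a-u)^\top R(a-u),\qquad D(u,v)=0 .
\end{equation}

A \emph{critic} is a function $V\in\mathcal C^1(\mathbb R^n)$. Put
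\[
v_V=-\tfrac12R^{-1}g^\top\nabla V,\qquad u_V=\lambda\tanh(v_V/\lambda),\qquad H_V=Q+\nabla V^\top f-\Phi(v_V).
\]
The Hamiltonian of $V$ is
\begin{equation}
\label{hamiltonian}
G_V(x,a):=Q(x)+U(a)+\nabla V^\top(f+ga)=H_V(x)+D(a,v_V(x)).
\end{equation}
Its minimum over $a\in\B$ is $H_V(x)$ and is attained at $u_V(x)$. The HJB equation is $H_V=0$.

\begin{defn}
A critic $V$ is a \emph{solution} on a set $\Omega$ if $H_V=0$ on $\Omega$. It is a \emph{subsolution} if $H_V\ge0$ on $\Omega$, or equivalently if $G_V\ge0$ on $\Omega\times\B$.
\end{defn}

Since $H_V$ is concave in $V$, the subsolutions form a convex set. This set contains $V=0$.

An \emph{actor} is a bounded Borel function $v:\Omega\to\mathbb R^m$, and its policy is $u=\lambda\tanh(v/\lambda)$. Along a recorded trajectory the exploration signal is $e=a-u(x)$. Fix a reinforcement interval $T>0$ and write $\Delta V=V(x(T))-V(x(0))$. The exploration-HJB error of \cite{Zhao2021} is
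\begin{equation}
\label{E1}
E(V,v)=\Delta V+\int_0^T\big(2v^\top Re+Q+U(u)\big)\dd t .
\end{equation}
It can be computed without $f$ or $g$. By the identities above,
\begin{equation}
\label{E2}
E(V,v)=\Delta V+\int_0^T\big(Q+2v^\top Ra-\Phi(v)\big)\dd t=\int_0^Tz_{V,v}(x,a)\dd t,
\end{equation}
where
\begin{equation}
\label{z}
z_{V,v}=G_V(x,a)-D(a,v)=H_V+2(v-v_V)^\top Ra-\Phi(v)+\Phi(v_V).
\end{equation}

\section{Exploration-HJB Equation with a Wide Actor}
\label{sec3}

The data are fixed and do not depend on the weights being tuned.

\begin{assum}
\label{assum1}
The record $(x(t),a(t))$ solves \eqref{system} and has the following properties.

a. It is stationary: $(x(t),a(t))=(x(0),a(0))\circ\theta_t$ for a measurable, probability-preserving flow $\theta_t$. The law $\mu$ of $x(0)$ has compact support $\Omega\ni0$, and $|a_i(0)|<\lambda$ almost surely (a.s.) for all $i$.

b. The state does not stall: $f(x(0))+g(x(0))a(0)\neq0$ a.s.

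c. The shift $\theta_T$ is ergodic.

d. For $\mu$-almost every $y$, the conditional law of $a(0)$ given $x(0)=y$ has support $\B$.
\end{assum}

Items b and d are what we mean by fully exciting. Section \ref{sec7} verifies the assumption for a concrete signal. From now on, solutions and subsolutions are taken on $\Omega$. Define
\[
K(V,v)=\tfrac12\Ex\big[E(V,v)^2\big]=\tfrac12\|E\|_2^2,\qquad \overline K(V)=\inf_vK(V,v),
\]
where the infimum runs over all actors. By \eqref{E2}, $|E(V,v)-E(V,v')|\le4\lambda\int_0^T\sum_ir_i|v_i-v_i'|\dd t$. Hence $K$ is continuous in $v$ for the norm of $L^2(\mu)$. It follows that $\overline K(V)$ is the limit of the best error along any increasing family of actor NNs that is dense in $L^2(\mu)$, such as polynomials of growing degree.

By a \emph{partition} we mean disjoint Borel cells $C_1,\dots,C_{N_a}\subset\Omega$ of positive measure that cover $\Omega$ up to a $\mu$-null set. Its \emph{mesh} $h$ is the largest cell diameter. Let
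\[
\tau_j=\int_0^T\mathbf 1_{C_j}(x(t))\dd t,\qquad \Theta=\sum_j\Ex[\tau_j^2].
\]
Lemma \ref{lem1} below shows that $\Theta\to0$ as $h\to0$. If all $\tau_j\le ch$, then $\Theta\le cTh$. Let $\iota=(1,0,\dots,0)^\top\in\mathbb R^m$.

\begin{thm}
\label{thm1}
Let Assumption \ref{assum1} hold.

a. The function $\overline K$ is convex.

b. $\overline K(V)=0$ if and only if $V$ is a subsolution. For a subsolution, define on $\Omega$
\begin{equation}
\label{sigma}
\sigma=\lambda\sinh^{-1}\!\Big(\cosh(v_{V,1}/\lambda)\sqrt{\exp\big(H_V/(\lambda^2r_1)\big)-1}\Big).
\end{equation}
Given a partition, set $v=v_V+\xi_j\sigma\iota$ on $C_j$, with independent fair signs $\xi_j=\pm1$. The mean of $K(V,v)$ over the signs is at most $8r_1^2\lambda^2\|\sigma\|_\infty^2\Theta$.

c. Suppose that $V_k\to V$ in $\mathcal C^1(\Omega)$ and $K(V_k,v_k)\to0$. Then $V$ is a subsolution. For every Borel $b:\Omega\to\B$ and every nonnegative $\rho\in L^1(\mu)$, the policies $u_k$ satisfy
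\begin{equation}
\label{policybound}
\limsup_k\int\rho\,\|u_k-b\|_R^2\dd\mu\le\int\rho\,G_V(x,b(x))\dd\mu .
\end{equation}
If $V$ is a solution, then $u_k\to u_V$ in $L^2(\mu)$. If it is not, then no subsequence of $v_k$ converges in $L^1(\mu)$.
\end{thm}

For $V=0$ the actor in part b depends only on the cost, the cells and the coin tosses. So a pair chosen without looking at the plant has a vanishing error as $h\to0$, however small the fixed interval $T$ is. The independence of the actor is essential. If it is tied to the critic by $v=v_V$, part c shows that $K$ vanishes only at solutions.

We now turn to finite networks. The critic NN is $V=w_c^\top\phi_c$, where the $N_c$ activation functions are $\mathcal C^1$, vanish at $0$, and are linearly independent on $\Omega$. Their span is denoted by $\V$. The actor NN is $v=w_a^\top\phi_a$, with bounded activation functions. We call it a \emph{cell actor} if these are the indicators of the cells of a partition.

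Let $W$ collect all weights. By \eqref{E2}, the gradient of $E$ in $W$ is
\[
\delta=\Big[\Delta\phi_c^\top,\ \Big(\int_0^T2\phi_a\otimes Re\dd t\Big)^{\!\top}\Big]^\top,
\]
which is the regressor of \cite{Zhao2021}. For $\alpha>0$ and $\eta\in[0,1]$, consider the tuning law
\begin{equation}
\label{law}
\dot W=-\alpha\,\Ex[\delta E]+\alpha\eta\begin{bmatrix}\int\phi_c\dd\mu\\0\end{bmatrix}.
\end{equation}
For $\eta=0$ this is the law of \cite{Zhao2021}, averaged over the data, with the normalization dropped and the two copies of the actor weights identified. The added drift is a time average of $\phi_c$, so it needs no model. Equation \eqref{law} is the gradient flow of
\[
L_\eta=K-\eta\,\ell(V),\qquad \ell(V)=\int V\dd\mu .
\]
A point is \emph{second-order stationary} if the gradient vanishes there and the Hessian is positive semidefinite. Every local minimum is such a point. Put $\Gamma=\max_\Omega Q+\overline U$, and let $\omega$ be the largest oscillation of $Q$ on a cell.

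\begin{thm}
\label{thm2}
Let Assumption \ref{assum1} hold.

a. With a cell actor, every solution of \eqref{law} converges. For Lebesgue-almost all initial weights, the limit is a second-order stationary point of $L_\eta$.

b. With a cell actor, every second-order stationary point $(V,v)$ of $K$ satisfies, for all $M>0$ and $\kappa\in(0,\lambda)$,
\begin{align}
K(V,v)&\le8r_1\lambda^2\Gamma\cosh^2(M/\lambda)\,\Theta+T^2\omega^2+T^2\Gamma^2\,\mu(|v_1|>M),\label{mainbound}\\
\mu(|v_1|>M)&\le\mathbb P\big(|a_1(0)|>\lambda-\kappa\big)+\frac{\Gamma}{r_1\kappa M}.\label{satbound}
\end{align}
In particular, the supremum of $K$ over all such points and all critic NNs tends to zero as $h\to0$.

c. With any actor NN, let $(V,v)$ be a stationary point of $K$ with $K(V,v)>0$. Then every linear space of actors that is dense in $L^2(\mu)$ contains a direction in which the second derivative of $K(V,\cdot)$ at $v$ is negative.
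\end{thm}

Part c applies to the polynomial activation functions of \cite{Zhao2021}: a local minimum with positive error is destroyed by adding finitely many actor neurons. Part b gives $K=O(\Theta+\omega^2)$ for uniformly bounded actors. Without such a bound, $M$ can only be taken of order $\ln(1/\Theta)$, and the guaranteed decay is much slower. We do not know whether that loss is necessary.

By Theorems \ref{thm1} and \ref{thm2}, the law with $\eta=0$ and fine cells finds an approximate subsolution. The drift selects the best one.

\begin{assum}
\label{assum2}
There is a solution $V^*$ with $V^*(0)=0$ whose policy $u^*=u_{V^*}$ is locally Lipschitz. For each $y\in\Omega$, the trajectory $x^*(t;y)$ of $\dot x=f+gu^*$ from $y$ stays in $\Omega$ and tends to $0$.
\end{assum}

Integrating $G_{V^*}\ge0$ shows that $V^*$ is then the least cost of steering the state to the origin inside $\Omega$, and that $u^*$ attains it. Define the approximation error of the critic NN by
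\[
d_\V=\inf\{\ell(V^*-\Psi):\ \Psi\in\V\text{ is a subsolution}\}.
\]
Let $\nu(A)=\int\!\int_0^\infty\mathbf 1_A(x^*(t;y))\dd t\dd\mu(y)$ be the occupation measure of the optimal trajectories.

\begin{thm}
\label{thm3}
Let Assumptions \ref{assum1} and \ref{assum2} hold. Fix a critic NN, a tolerance $\varepsilon>0$, and a nonnegative $\rho\in L^1(\mu)$ with $\rho\dd\mu\le{\rm d}\nu$. For every sufficiently small $\eta>0$ there is $h_0>0$ with the following property. For every cell actor of mesh at most $h_0$, every second-order stationary point $(V,v)$ of $L_\eta$ satisfies
\begin{equation}
\label{nearopt}
\int|V-V^*|\dd\mu\le d_\V+\varepsilon,\qquad \int\rho\,\|u-u^*\|_R^2\dd\mu\le d_\V+\varepsilon .
\end{equation}
If $V^*\in\V$, it also satisfies $\|V-V^*\|_{\mathcal C^1(\Omega)}+\|u-u^*\|_{L^2(\mu)}\le\varepsilon$. These bounds hold for the limit of \eqref{law} from almost all initial weights.

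Suppose in addition that $V^*\in\mathcal C^2(\mathbb R^n)$, $\nabla V^*(0)=0$, $\Omega$ has interior points, and $Q\ge q\|x\|^2$ on $\Omega$ for some $q>0$. Then $d_\V\to0$ for polynomial critics of growing degree.
\end{thm}

If $\mu$ is equivalent to Lebesgue measure on $\Omega$, then $\rho\dd\mu$ can be the occupation measure of the optimal trajectories over any finite horizon.

\section{Proof of Theorem \ref{thm1}}
\label{sec4}

\begin{lem}
\label{lem1}
As $h\to0$, $\Theta\to0$ uniformly over the partitions of mesh at most $h$.
\end{lem}

\begin{proof}
We have $\Theta\le\Ex\int_0^T\!\int_0^T\mathbf 1\{\|x(s)-x(t)\|\le h\}\dd s\dd t$. By Assumption \ref{assum1}b and Fubini's theorem, a.s.\ $\dot x(t)\ne0$ for almost every $t$. The derivative of an absolutely continuous function vanishes almost everywhere on each of its level sets. So all level sets of $x(\cdot)$ are null, and dominated convergence gives the claim.
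\end{proof}

The next lemma recovers information on short intervals from intervals of length $T$. It needs no uniform bound on the actors.

\begin{lem}
\label{lem2}
Let $V_k$ be bounded in $\mathcal C^1(\Omega)$ and let $K(V_k,v_k)\to0$. For each $s\in[0,T]$, the random variables $Z_k(s)=\int_0^sz_{V_k,v_k}\dd t$ tend to zero weakly in $L^2(\mathbb P)$.
\end{lem}

\begin{proof}
Write $E_k=Z_k(T)$, so that $\|E_k\|_2\to0$. Since $D\ge0$, \eqref{z} gives $z_{V_k,v_k}\le c$ for a constant $c\ge0$ independent of $k$. Applying this on $[0,s]$ and on $[s,T]$ gives
\[
E_k-cT\le Z_k(s)\le cT .
\]
So $Z_k(s)$ is bounded in $L^2(\mathbb P)$. Moreover,
\[
Z_k(s)\circ\theta_T-Z_k(s)=E_k\circ\theta_s-E_k\to0\quad\text{in }L^2(\mathbb P).
\]
Every weak limit point of $Z_k(s)$ is therefore $\theta_T$-invariant, hence constant by Assumption \ref{assum1}c. The constant is zero, because $\Ex Z_k(s)=(s/T)\,\Ex E_k\to0$.
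\end{proof}

We also use the following fact about an integrable random variable $F$:
\begin{equation}
\label{fact}
\int_0^sF\circ\theta_t\dd t\ge0\ \text{ a.s.\ for every }s\in[0,T]\quad\Longrightarrow\quad F\ge0\ \text{ a.s.}
\end{equation}
Indeed, by stationarity the integrals over all intervals with rational endpoints and length at most $T$ are a.s.\ nonnegative. Lebesgue differentiation gives $F\circ\theta_t\ge0$ for almost every $t$. Fubini's theorem and stationarity then give $F\ge0$ a.s.

\medskip\noindent\emph{Part a.} Take two pairs $(V^0,v^0)$ and $(V^1,v^1)$, with errors $E^0$ and $E^1$. For $p\in[0,1]$ put $V=(1-p)V^0+pV^1$. Given a partition, draw independent $\xi_j\in\{0,1\}$ with mean $p$, and set $v=v^{\xi_j}$ on $C_j$. By \eqref{E2},
\[
E(V,v)=(1-p)E^0+pE^1+\sum_j(\xi_j-p)\int_0^T\mathbf 1_{C_j}\big(2(v^1-v^0)^\top Ra-\Phi(v^1)+\Phi(v^0)\big)\dd t .
\]
The last integrand is bounded in modulus by a constant $c$ that does not depend on the partition. For fixed data, the sum has mean zero over the $\xi_j$ and variance at most $c^2\sum_j\tau_j^2$. Squaring and averaging, we obtain
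\[
\overline K(V)\le(1-p)K(V^0,v^0)+pK(V^1,v^1)+\tfrac12c^2\Theta .
\]
Let $h\to0$ and take the infimum over $v^0$ and $v^1$.

\medskip\noindent\emph{Part b, sufficiency.} Let $V$ be a subsolution and put $v^\pm=v_V\pm\sigma\iota$. The identity $\cosh(y+s)\cosh(y-s)=\cosh^2y+\sinh^2s$ and \eqref{sigma} give
\[
\frac{\Phi(v^+)+\Phi(v^-)}2-\Phi(v_V)=\lambda^2r_1\ln\Big(1+\frac{\sinh^2(\sigma/\lambda)}{\cosh^2(v_{V,1}/\lambda)}\Big)=H_V .
\]
By \eqref{z}, $z_{V,v^-}=-z_{V,v^+}$. Hence
\[
|z_{V,v^+}|=\big|2r_1\sigma a_1-\tfrac12\big(\Phi(v^+)-\Phi(v^-)\big)\big|\le4r_1\lambda\sigma .
\]
The actor with random signs has error $\sum_j\xi_j\int_0^T\mathbf 1_{C_j}z_{V,v^+}\dd t$. The mean of its square over the signs is at most $16r_1^2\lambda^2\|\sigma\|_\infty^2\sum_j\tau_j^2$. This proves the stated bound, and Lemma \ref{lem1} gives $\overline K(V)=0$. Necessity follows from part c with $V_k=V$.

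\medskip\noindent\emph{Part c.} Pass to a subsequence that attains the upper limit in \eqref{policybound}. Along a further subsequence, $u_k\to\bar u$ and $\|u_k\|_R^2\to\bar q$ weakly-$*$ in $L^\infty(\mu)$. Define
\[
\overline D(x,a)=\|a\|_R^2-2a^\top R\bar u(x)+\bar q(x).
\]
Let $\psi\ge0$ be a bounded random variable. The functionals $\varphi\mapsto\Ex[\psi\int_0^s\varphi(x)\dd t]$ and $\varphi\mapsto\Ex[\psi\int_0^sa_i\varphi(x)\dd t]$ are bounded on $L^1(\mu)$, so they have bounded densities with respect to $\mu$. Therefore
\[
\Ex\Big[\psi\int_0^s\|a-u_k\|_R^2\dd t\Big]\to\Ex\Big[\psi\int_0^s\overline D\dd t\Big],
\]
and this limit is nonnegative. By \eqref{bregman} and \eqref{z}, $z_{V_k,v_k}\le G_{V_k}-\|a-u_k\|_R^2$. Lemma \ref{lem2} now yields
\[
0=\lim_k\Ex[\psi Z_k(s)]\le\Ex\Big[\psi\int_0^s(G_V-\overline D)\dd t\Big].
\]
Since $\psi$ and $s$ are arbitrary, \eqref{fact} gives $0\le\overline D\le G_V$ a.s.\ at $(x(0),a(0))$. Both functions are continuous in $a$. By Assumption \ref{assum1}d,
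\begin{equation}
\label{Dbar}
0\le\overline D(x,a)\le G_V(x,a)\quad\text{for $\mu$-almost every $x$ and all }a\in\B .
\end{equation}
Thus $H_V\ge0$ almost everywhere, and hence on all of $\Omega$ by continuity. Also $\int\rho\|u_k-b\|_R^2\dd\mu\to\int\rho\,\overline D(x,b(x))\dd\mu$, so \eqref{Dbar} proves \eqref{policybound}. If $V$ is a solution, the choice $b=u_V$, $\rho=1$ gives $u_k\to u_V$ in $L^2(\mu)$.

Finally, suppose that a subsequence of $v_k$ converges in $L^1(\mu)$ to some $v$. As $\Phi$ is Lipschitz, $Z_k(s)\to\int_0^sz_{V,v}\dd t$ in $L^1(\mathbb P)$ along it. By Lemma \ref{lem2} this integral vanishes, and \eqref{fact} applied to $\pm z_{V,v}$ gives $z_{V,v}=0$ a.s. By Assumption \ref{assum1}d, for $\mu$-almost every $x$ the affine function $a\mapsto z_{V,v}(x,a)$ vanishes on $\B$. Then \eqref{z} forces $v=v_V$ and $H_V=0$ almost everywhere, so $V$ is a solution. \qed

\section{Proof of Theorem \ref{thm2}}
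\label{sec5}

We first show that the error controls the size of both NNs.

\begin{lem}
\label{lem3}
For every $V\in\V$ and every actor $v$,
\begin{align}
\|w_c\|&\le c_0(\|E\|_2+T\Gamma),\label{apV}\\
\sum_i2r_i\,\Ex\big[(\lambda-|a_i(0)|)\,|v_i(x(0))|\big]&\le\Gamma+\|E\|_2/T,\label{apv}
\end{align}
where $c_0$ depends only on $\phi_c$, $T$ and the data.
\end{lem}

\begin{proof}
Since $D\ge0$, \eqref{E2} gives $E\le\Delta V+T\Gamma$. By stationarity $\Ex\Delta V=0$, so
\[
\Ex|\Delta V|=2\,\Ex\max(-\Delta V,0)\le2(\|E\|_2+T\Gamma).
\]
If $\Delta V=0$ a.s., then $V(x(0))$ is a.s.\ constant by ergodicity. In that case $V=V(0)=0$ on $\Omega$, and $w_c=0$. Thus $\Ex|\Delta V|$ is a norm on the critic weights, and \eqref{apV} follows from the equivalence of norms.

Next, $\Ex E=T\,\Ex[Q+2v^\top Ra-\Phi(v)]$. The inequality $\ln\cosh y\ge|y|-\ln2$ gives $\Phi(v)\ge2\lambda\sum_ir_i|v_i|-\overline U$. Together these prove \eqref{apv}.
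\end{proof}

\noindent\emph{Part a.} For a cell actor, $L_\eta$ is a polynomial in the weights and in the values of $\Phi(v)$ on the cells. So it is real analytic. By \eqref{apV}, $L_\eta\ge\frac12\|E\|_2^2-c(\|E\|_2+T\Gamma)$ for some constant $c$. Hence $\|E\|_2$ is bounded on each sublevel set of $L_\eta$. Lemma \ref{lem3} then bounds all the weights, because $\Ex[(\lambda-|a_i(0)|)\mathbf 1_{C_j}(x(0))]>0$. So the solutions of \eqref{law} are bounded. By the theorem of {\L}ojasiewicz, a bounded trajectory of an analytic gradient flow converges to a single stationary point; see \cite{Absil2005}.

We also use the following result from \cite{LeePanageas2019}. If a $\mathcal C^1$ map of Euclidean space has an everywhere invertible Jacobian, then only a null set of orbits converge to fixed points at which the Jacobian has an eigenvalue of modulus greater than one. The time-one map of \eqref{law} satisfies this hypothesis. Its Jacobian at a stationary point is $\exp(-\alpha\nabla^2L_\eta)$, which has such an eigenvalue unless $\nabla^2L_\eta\succeq0$. This proves part a.

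\medskip\noindent\emph{Part b.} We derive an inequality that also serves for Theorem \ref{thm3}. Let $(V,v)$ be a second-order stationary point of $L_\eta$, and let $\Psi\in\V$ be a subsolution. Choose $x_j\in C_j$, and let $\tilde v$ be the cell actor with values $v_\Psi(x_j)$.

The derivative of $E$ in the direction $(V-\Psi,v-\tilde v)$ is
\[
E'=\Delta V-\Delta\Psi+\int_0^T2(v-\tilde v)^\top Re\dd t .
\]
We have $\Delta\Psi=\int_0^T\big(\nabla\Psi^\top(f+gu)-2v_\Psi^\top Re\big)\dd t$. Subtracting $E'$ from \eqref{E1} therefore gives
\[
E-E'=\int_0^T\zeta\dd t,\qquad \zeta=G_\Psi(x,u(x))+2(\tilde v-v_\Psi)^\top Re .
\]
The first-order condition is $\Ex[EE']=\eta\,\ell(V-\Psi)$. Hence
\begin{equation}
\label{first}
\|E\|_2^2+\eta\,\ell(\Psi-V)=\Ex\Big[E\int_0^T\zeta\dd t\Big].
\end{equation}

The second derivative of $L_\eta$ in an actor direction $k$ is
\begin{equation}
\label{second}
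\mathcal Q(k)=\Ex\Big[\Big(\int_0^T2k^\top Re\dd t\Big)^2\Big]-\Ex\Big[E\int_0^T\sum_i\frac{2r_ik_i^2}{\cosh^2(v_i/\lambda)}\dd t\Big].
\end{equation}
Take $k=\mathbf 1_{C_j}\iota$. From $\mathcal Q(k)\ge0$ and $|e_1|\le2\lambda$ we obtain
\begin{equation}
\label{cell}
\Ex[E\tau_j]\le8r_1\lambda^2\cosh^2\big(v_1(x_j)/\lambda\big)\,\Ex[\tau_j^2].
\end{equation}
The point is that \eqref{cell} bounds $\Ex[E\tau_j]$ from above by a quantity quadratic in $\tau_j$, while \eqref{first} combines these terms with nonnegative coefficients.

To make this precise, put $G_j=G_\Psi(x_j,u(x_j))$ and $\Gamma_\Psi=\max_{\Omega\times\B}G_\Psi$. Since $\Psi$ is a subsolution, $0\le G_j\le\Gamma_\Psi$. Let $\omega_\Psi$ be the supremum of $|\zeta-G_j|$ over all $j$, $x\in C_j$ and $a\in\B$. The policy $u$ is constant on each cell, and $G_\Psi$ and $v_\Psi$ are uniformly continuous. So $\omega_\Psi\to0$ as $h\to0$, uniformly in $v$. The right side of \eqref{first} is at most
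\[
\sum_jG_j\,\Ex[E\tau_j]+T\omega_\Psi\|E\|_2 .
\]
Let $S$ be the union of the cells on which $|v_1|>M$. For the other cells we use \eqref{cell}. The time $\tau_S$ spent in $S$ satisfies $\Ex[\tau_S^2]\le T\,\Ex\tau_S=T^2\mu(S)$. By the Cauchy-Schwarz inequality, the cells in $S$ contribute at most $T\Gamma_\Psi\sqrt{\mu(S)}\,\|E\|_2$. Therefore
\begin{equation}
\label{key}
\|E\|_2^2+\eta\,\ell(\Psi-V)\le8r_1\lambda^2\Gamma_\Psi\cosh^2(M/\lambda)\,\Theta+T\big(\omega_\Psi+\Gamma_\Psi\sqrt{\mu(S)}\big)\|E\|_2 .
\end{equation}
Markov's inequality and \eqref{apv} give
\begin{equation}
\label{muS}
\mu(S)\le\mathbb P\big(|a_1(0)|>\lambda-\kappa\big)+\frac{\Gamma+\|E\|_2/T}{2r_1\kappa M}.
\end{equation}

Now set $\eta=0$ and $\Psi=0$. Then $\zeta=Q+U(u)\in[0,\Gamma]$, $\Gamma_\Psi=\Gamma$ and $\omega_\Psi\le\omega$. Equation \eqref{first} gives $\|E\|_2\le T\Gamma$, so \eqref{muS} implies \eqref{satbound}. The last term of \eqref{key} is at most $\frac12\|E\|_2^2+T^2\omega^2+T^2\Gamma^2\mu(S)$, which proves \eqref{mainbound}. The critic NN appears in neither bound. To make $K$ small, choose first $\kappa$ small, then $M$ large, and then $h$ small, using Lemma \ref{lem1}.

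\medskip\noindent\emph{Part c.} With $\eta=0$, $\Psi=0$ and $\tilde v=0$, the derivation of \eqref{first} only uses the scaling direction $(V,v)$. So for any actor NN,
\[
\|E\|_2^2=\Ex\Big[E\int_0^T(Q+U(u))\dd t\Big].
\]
Suppose that $\mathcal Q\ge0$ on a dense linear space of actors. Since $E$ is bounded, $\mathcal Q$ is continuous on $L^2(\mu)$, so $\mathcal Q\ge0$ on all actors. Put $k_0=\cosh(v_1/\lambda)\sqrt{(Q+U(u))/(2r_1)}$, which is bounded. Summing $\mathcal Q(k_0\mathbf 1_{C_j}\iota)\ge0$ over the cells of any partition gives
\[
\|E\|_2^2\le16r_1^2\lambda^2\|k_0\|_\infty^2\,\Theta .
\]
By Lemma \ref{lem1}, $K(V,v)=0$, a contradiction. \qed

\section{Proof of Theorem \ref{thm3}}
\label{sec6}

Let $V$ be any subsolution with $V(0)=0$. Since $G_{V^*}(x,u^*(x))=0$, the derivative of $V-V^*$ along an optimal trajectory is $G_V(x,u^*(x))\ge0$. Integrating along $x^*(t;y)$ gives $V^*(y)-V(y)=\int_0^\infty G_V(x^*,u^*(x^*))\dd t\ge0$. Hence
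\begin{equation}
\label{gap}
\int|V^*-V|\dd\mu=\ell(V^*-V)=\int G_V(x,u^*(x))\dd\nu .
\end{equation}
The subsolutions in $\V$ form a closed set, which is bounded by \eqref{apV} and Theorem \ref{thm1}b. So the infimum $d_\V$ is attained at some $\Psi$, which we fix.

At a stationary point of $L_\eta$, equation \eqref{first} for the zero subsolution gives $\|E\|_2^2\le T\Gamma\|E\|_2+\eta\,\ell(V)$. With \eqref{apV}, this bounds $\|E\|_2$ and $\|w_c\|$ by a constant that depends neither on the partition nor on $\eta\in[0,1]$. Insert this bound in \eqref{key} and \eqref{muS}, and choose $\kappa$, $M$ and $h$ in the same order as before. We obtain a function $\chi$, with $\chi(h)\to0$ as $h\to0$, such that
\begin{equation}
\label{chi}
\|E\|_2^2+\eta\,\ell(\Psi-V)\le\chi(h)
\end{equation}
at all second-order stationary points, for all meshes at most $h$ and all $\eta\in[0,1]$.

Suppose that the asserted bounds fail. Then there are $\eta_k\downarrow0$, partitions of mesh at most $h_k$ with $\chi(h_k)\le\eta_k^2$, and second-order stationary points $(V_k,v_k)$ that each violate one of them. Pass to a subsequence with $V_k\to V$ in $\V$. By \eqref{chi},
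\[
K(V_k,v_k)\to0,\qquad \ell(V_k)\ge\ell(\Psi)-\eta_k .
\]
Theorem \ref{thm1}c shows that $V$ is a subsolution. Since $\ell(V)\ge\ell(\Psi)$, the quantities in \eqref{gap} are at most $d_\V$. By \eqref{policybound} with $b=u^*$,
\[
\limsup_k\int\rho\,\|u_k-u^*\|_R^2\dd\mu\le\int\rho\,G_V(x,u^*)\dd\mu\le\int G_V(x,u^*)\dd\nu\le d_\V .
\]
So \eqref{nearopt} holds for large $k$. If $V^*\in\V$, then $d_\V=0$ and $V=V^*$ on $\Omega$. In that case $V_k\to V^*$ in $\mathcal C^1(\Omega)$ by linear independence, and $u_k\to u^*$ in $L^2(\mu)$ by Theorem \ref{thm1}c. This contradicts the choice of the sequence. The statement about \eqref{law} follows from Theorem \ref{thm2}a.

It remains to treat polynomial critics. Given $\gamma\in(0,1)$, approximate $V^*$ in $\mathcal C^2$ by a polynomial on a ball containing $\Omega$, and remove its affine part. This gives a polynomial $P$ with $P(0)=0$ and $\|\nabla P-\nabla V^*\|\le\gamma\|x\|$ on the ball. On $\Omega$ we have $\|f+gu_P\|\le c\|x\|$, with $c$ independent of $\gamma$. Therefore
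\[
H_P=G_{V^*}(x,u_P)+\nabla(P-V^*)^\top(f+gu_P)\ge-c\gamma\|x\|^2 .
\]
For small $\gamma$ put $p=c\gamma/q<1$. By concavity, $H_{(1-p)P}\ge(1-p)H_P+pQ\ge0$. So $(1-p)P$ is a polynomial subsolution, and it tends to $V^*$ uniformly on $\Omega$ as $\gamma\to0$. \qed

\section{Examples}
\label{sec7}

Both examples have $n=m=1$, $g=1$, $\lambda=r_1=1$, and an odd drift with $f'\le-1$. The critic is $V=wx^2$, and $T>0$ is arbitrary. The input is redrawn independently and uniformly from $(-1,1)$ at the times of a Poisson process.

We check Assumption \ref{assum1}. The plant is contracting, so it has a unique bounded response on the whole time axis. This response is a stationary function of the marked Poisson process. It is therefore mixing, and $\theta_T$ is ergodic. A constant input $a$ has a unique equilibrium $x_a$, and these equilibria fill $(-\bar x,\bar x)$, where $f(\bar x)=-1$. The interval $[-\bar x,\bar x]$ is invariant, and long holding times bring the state near any $x_a$. So $\Omega=[-\bar x,\bar x]$.

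The state $x(0)$ is obtained by starting from a point of law $\mu$ and moving towards $x_{a(0)}$ for an exponential time. The starting point, $a(0)$ and the time are independent. Given $a(0)$, the state thus has a density that is positive almost everywhere on $\Omega$. Hence the law of $(x(0),a(0))$ is equivalent to Lebesgue measure on $\Omega\times\B$, which gives items b and d.

\subsection{Case 1: Linear System}

Let $f=-x$ and $Q=x^2$. Then $H_V=(1-2w)x^2-2\ln\cosh(wx)$. We have $2\ln\cosh y\le y^2$, and the ratio of the two sides tends to one as $y\to0$. Theorem \ref{thm1} therefore gives
\[
\overline K(wx^2)=0\iff-1-\sqrt2\le w\le-1+\sqrt2 .
\]
The whole interval between the two roots of the Riccati equation has zero limiting error, although none of these critics solves the HJB equation.

Take interval cells with $h\to0$, and any local or global minimizers of $K$. Their errors tend to zero by Theorem \ref{thm2}b, and their critics are bounded by \eqref{apV}. By Theorem \ref{thm1}c, their actors have no subsequence that converges in $L^1(\mu)$. By \eqref{apv} and Helly's selection theorem, the total variation of the actors tends to infinity. In this example, least squares forces the actor to chatter.

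\subsection{Case 2: Nonlinear System}

Let $f=-x-x^3$ and $Q=2x^2+2x^4+2\ln\cosh x$. Assumption \ref{assum2} holds with $V^*=x^2$ and $u^*=-\tanh x$, so the critic NN is exact. Here
\[
H_V=2(1-w)(x^2+x^4)+2\ln\cosh x-2\ln\cosh(wx)=(1-w)(3+w)x^2+O(x^4).
\]
This is negative near the origin if $w\notin[-3,1]$, and it is nonnegative if $|w|\le1$. For $-3\le w<-1$, the inequality $\ln\cosh(wx)\le w^2\ln\cosh x$ gives $H_V\ge(1-w)(3+w)x^2\ge0$. Thus $\overline K$ vanishes exactly for $w\in[-3,1]$. This range contains the positive definite critics with $0<w<1$, which underestimate the optimal cost by an arbitrary factor.

For $\eta=0$, energy dissipation in \eqref{law} gives $\|W(t)-W(0)\|^2\le\alpha t\,K(W(0))$. Start from any $w\in[-3,1]$ and its best cell actor. Then $K(W(0))\to0$ as $h\to0$, so the critic stays near its initial value for a time that tends to infinity. In contrast, let $\eta>0$ be small and the cells fine enough. By Theorem \ref{thm3}, for almost all initial weights the limit has $w$ close to $1$ and a policy close to $-\tanh x$ in $L^2(\mu)$.

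\section{Conclusion}

On stationary, ergodic and fully exciting data, a wide independent actor turns the exploration-HJB equation into the inequality $H_V\ge0$. This is why fine cell actors have no bad local minima, and also why a small error does not certify near-optimality. Under Assumption \ref{assum2}, a small constant drift in the critic law removes the ambiguity. The on-line law, in which the data depend on the weights, and the closed-loop stability of the learned policy remain to be studied.

\begin{thebibliography}{99}

\bibitem{Lyshevski1998}
S.~Lyshevski, ``Optimal control of nonlinear continuous-time systems: design of bounded controllers via generalized nonquadratic functionals,'' in \emph{Proc. American Control Conference}, pp.~205--209, 1998.

\bibitem{AbuKhalaf2005}
M.~Abu-Khalaf and F.~Lewis, ``Nearly optimal control laws for nonlinear systems with saturating actuators using a neural network HJB approach,'' \emph{Automatica}, vol.~41, pp.~779--791, 2005.

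\bibitem{Vrabie2009}
D.~Vrabie, O.~Pastravanu, M.~Abu-Khalaf, and F.~Lewis, ``Adaptive optimal control for continuous-time linear systems based on policy iteration,'' \emph{Automatica}, vol.~45, pp.~477--484, 2009.

\bibitem{Modares2014}
H.~Modares, F.~Lewis, and M.-B. Naghibi-Sistani, ``Integral reinforcement learning and experience replay for adaptive optimal control of partially-unknown constrained-input continuous-time systems,'' \emph{Automatica}, vol.~50, pp.~193--202, 2014.

\bibitem{Lee2015}
J.~Lee, J.~Park, and Y.~Choi, ``Integral reinforcement learning for continuous-time input-affine nonlinear systems with simultaneous invariant explorations,'' \emph{IEEE Trans. Neural Networks and Learning Systems}, vol.~26, pp.~916--932, 2015.

\bibitem{Guo2021}
L.~Guo and H.~Zhao, ``Online adaptive optimal control algorithm based on synchronous integral reinforcement learning with explorations,'' arXiv:2105.09006, 2021.

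\bibitem{Zhao2021}
H.~Zhao and L.~Guo, ``Model-free nearly optimal control of constrained-input nonlinear systems based on synchronous reinforcement learning,'' arXiv:2112.03510, 2021.

\bibitem{Baird1995}
L.~Baird, ``Residual algorithms: reinforcement learning with function approximation,'' in \emph{Proc. International Conference on Machine Learning}, 1995.

\bibitem{LeeYang2026}
D.~Lee and H.~Yang, ``Bellman residual minimization for control: geometry, stationarity, and convergence,'' arXiv:2601.18840, 2026.

\bibitem{Giessler2025}
A.~Gie{\ss}ler, A.~J. Malan, and S.~Hohmann, ``Bridging continuous-time LQR and reinforcement learning via gradient flow of the Bellman error,'' arXiv:2506.09685, 2025.

\bibitem{Cohen2025}
S.~N. Cohen, J.~Hebner, D.~Jiang, and J.~Sirignano, ``Neural actor-critic methods for Hamilton-Jacobi-Bellman PDEs: asymptotic analysis and numerical studies,'' arXiv:2507.06428, 2025.

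\bibitem{Munos1999}
R.~Munos, L.~Baird, and A.~Moore, ``Gradient descent approaches to neural-net-based solutions of the Hamilton-Jacobi-Bellman equation,'' in \emph{Proc. International Joint Conference on Neural Networks}, 1999.

\bibitem{Fujimoto2022}
S.~Fujimoto, D.~Meger, D.~Precup, O.~Nachum, and S.~S. Gu, ``Why should I trust you, Bellman? The Bellman error is a poor replacement for value error,'' in \emph{Proc. International Conference on Machine Learning}, 2022.

\bibitem{You2025}
H.~You, L.~Molu, and I.~Abraham, ``Is Bellman equation enough for learning control?'' arXiv:2503.02171, 2025.

\bibitem{Young1969}
L.~C. Young, \emph{Lectures on the Calculus of Variations and Optimal Control Theory}. Saunders, 1969.

\bibitem{Burer2005}
S.~Burer and R.~Monteiro, ``Local minima and convergence in low-rank semidefinite programming,'' \emph{Mathematical Programming}, vol.~103, pp.~427--444, 2005.

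\bibitem{Haeffele2017}
B.~Haeffele and R.~Vidal, ``Global optimality in neural network training,'' in \emph{Proc. IEEE Conference on Computer Vision and Pattern Recognition}, 2017.

\bibitem{Willems1971}
J.~C. Willems, ``Least squares stationary optimal control and the algebraic Riccati equation,'' \emph{IEEE Trans. Automatic Control}, vol.~16, pp.~621--634, 1971.

\bibitem{Vinter1993}
R.~Vinter, ``Convex duality and nonlinear optimal control,'' \emph{SIAM J. Control and Optimization}, vol.~31, pp.~518--538, 1993.

\bibitem{deFarias2003}
D.~P. de~Farias and B.~Van~Roy, ``The linear programming approach to approximate dynamic programming,'' \emph{Operations Research}, vol.~51, pp.~850--865, 2003.

\bibitem{Mehta2020}
P.~G. Mehta and S.~P. Meyn, ``Convex Q-learning, part 1: deterministic optimal control,'' arXiv:2008.03559, 2020.

\bibitem{Lu2022}
F.~Lu, J.~Mathias, S.~Meyn, and K.~Kalsi, ``Model-free characterizations of the Hamilton-Jacobi-Bellman equation and convex Q-learning in continuous time,'' arXiv:2210.08131, 2022.

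\bibitem{Absil2005}
P.-A. Absil, R.~Mahony, and B.~Andrews, ``Convergence of the iterates of descent methods for analytic cost functions,'' \emph{SIAM J. Optimization}, vol.~16, pp.~531--547, 2005.

\bibitem{LeePanageas2019}
J.~D. Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I. Jordan, and B.~Recht, ``First-order methods almost always avoid strict saddle points,'' \emph{Mathematical Programming}, vol.~176, pp.~311--337, 2019.

\end{thebibliography}

\end{document}
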